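# CURVATURE-FREE STATISTICAL ERROR BOUNDS FOR STABLE FIXED POINTS OF GENERALIZED GAUSS-NEWTON METHODS UNDER SMOOTH NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Full-step Sequential Convex Programming (SCP) and Generalized Gauss-Newton methods diverge from those local minima of an estimation problem that are unstable under mirroring of the measurements. We ask what can be guaranteed statistically about the minima that remain, and answer without any bound on the curvature of the model. We consider a $C^1$ model with $n$ parameters, a finite convex loss, and smooth additive noise, for example Gaussian. A fixed point is called stable if the SCP map is differentiable there with spectral radius at most one. We show that the expected number of stable fixed points is at most $2^nV$, where $V$ is the volume of the model in units of the noise level $\sigma$, and that the factor $2^n$ is optimal. All stable fixed points simultaneously satisfy the oracle inequality of a list of $2^nV$ candidates fixed in advance. For least-squares with a $C^2$ model and Gaussian noise, we find the optimal constant that turns the Gauss-Newton Laplace approximation at stable fixed points into a valid code length. If, in addition, the model is correctly specified and is a graph of slope at most $1/2$, then with high probability all stable fixed points have error $O(\sigma\sqrt n)$. Optimality cannot replace stability: in examples with $N$ measurements, the last bound fails for a local minimizer and, for $n\ge2$, the oracle inequality fails for the global minimizer, both with errors of order $\sigma\sqrt N$.

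## 1. INTRODUCTION

We study parameter estimation problems of the form

$$\min_{w\in W}\quad \phi(\eta-M(w)), \tag{1}$$

where $W\subseteq\mathbb R^n$ is open, the model $M:W\to\mathbb R^N$, $N>n$, is continuously differentiable with Jacobian $J(w)$, and the loss $\phi:\mathbb R^N\to\mathbb R$ is convex. The measurements are $\eta=m_0+\nu$, with a true signal $m_0\in\mathbb R^N$ and noise $\nu$. Sequential Convex Programming (SCP) iterates $w_{k+1}=S_\eta(w_k)$, where

$$S_\eta(w):=w+d(w,\eta),\qquad d(w,\eta):=\arg\min_{d\in\mathbb R^n}\ \phi(\eta-M(w)-J(w)d). \tag{2}$$

For $\phi=\frac12\|\cdot\|^2$ this is the Gauss-Newton method (GN).

If $\phi$ and $M$ are smooth, the Hessian of the objective in (1) is $B+E$, with

$$B=J(w)^\top\nabla^2\phi(r)J(w),\qquad E=-\sum_{i=1}^N\frac{\partial\phi}{\partial r_i}(r)\,\nabla^2M_i(w),\qquad r=\eta-M(w). \tag{3}$$

Messerer, Baumgärtner and Diehl [13] show that, at a minimizer with $B\succ0$, SCP and the Generalized Gauss-Newton method (GGN) have the same local rate $\check\alpha$, the spectral radius of $B^{-1}E$. Extending work of Bock et al. [3, 4], they also interpret this rate. For a symmetric loss, replacing $\eta$ by the mirrored measurements $2M(w)-\eta$ changes the Hessian to $B-E$. Hence the methods diverge from a minimizer with $\check\alpha>1$, and mirroring destroys this minimizer. This is called desirable divergence.

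The argument gives a reason to distrust the minima that are rejected. It does not show that the accepted ones are good estimates. We therefore ask:

*Does stability under mirroring, by itself, imply a statistical error bound?*

It does, provided that the noise has a smooth density. A bound of this kind would normally require control of the model between the estimate and the truth, whereas mirror stability is a condition at one point. The connection comes from counting. A single SCP step from a given point uses only first derivatives, and the noise spreads its result over a region whose volume is determined by $J$. A fixed point with rate $\check\alpha$, on the other hand, is surrounded by many points from which the step is short. Comparing these two facts limits the number of stable fixed points, whatever the second derivatives of $M$ are.

Our bounds hold for all stable fixed points at once. They do not assert that one exists, or that the iteration finds it.

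### Outline

In Section 2 we prove the counting inequality, for arbitrary finite convex losses and smooth noise. The proof uses Kac's device of counting zeros through approximate zeros, see [1]. Intensity formulas for minima of estimation problems go back to Pázman [15] and Skovgaard [18], see also [9], and are a current tool for high-dimensional random designs [14]. They contain the determinant of the exact Hessian. The observation added here is that the stability of SCP removes the second derivatives from this determinant, for every model.

In Section 3 we derive an oracle inequality. Its complexity term involves the model only through the Jacobian and the rate at the computed point. The rate enters as $n\log(1+\check\alpha)$, which is at most one bit per parameter at a stable fixed point. We show that this bit is needed.

The finite-sample theory of global minimizers [8, 19, 21] controls the likelihood process uniformly in the parameter. Results for all local minimizers, such as [12], use bounds on second derivatives and on their variation. We need neither. Closest in spirit are [16], on minima of univariate ReLU networks that are stable for gradient descent, and [6], where Jacobian determinants are accumulated along a finite trajectory from a random initial point. The recent bounds for nonlinear least-squares in [10] concern a different notion of stability, namely under replacement of one sample. We are not aware of an earlier error bound that follows from the stability of (2).

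Section 4 treats least-squares with Gaussian noise, where we obtain sharper constants and a parameter error bound for graphs of small slope. Section 5 shows that, under the same assumptions, our bounds are false for local and even global minimizers. Thus no argument that treats all parameter values alike can yield them.

### Notation and preliminaries

The Euclidean norm and the induced matrix norm are written $\|\cdot\|$. The Lebesgue measure of $U\subseteq\mathbb R^n$ is $|U|$, and $\mathbb B_R$ is the closed ball of radius $R$ around $0\in\mathbb R^n$. The norm of a standard Gaussian vector in $\mathbb R^n$ is denoted by $\chi_n$. "Gaussian noise" means $\nu\sim\mathcal N(0,\sigma^2I_N)$. For a noise level $\sigma>0$ we set

$$G(w):=J(w)^\top J(w),\qquad v(w):=\frac{\sqrt{\det G(w)}}{(2\pi\sigma^2)^{n/2}},\qquad V(U):=\int_Uv(w)\,\mathrm dw. \tag{4}$$

Thus $V(U)$ is the $n$-dimensional area of $M(U)$, counted with multiplicity, in units of $(2\pi\sigma^2)^{n/2}$. The prediction error is $\Delta(w):=M(w)-m_0$. Unless stated otherwise, $m_0$ need not belong to $M(W)$.

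We use the convention $0\cdot\infty=0$. In Sections 2 and 3, sums over fixed points are bounded by explicit measurable functions, so their integrals may be read as outer integrals.

### Illustrative Example

The following model is extremal for several of our bounds.

**Example 1.1.** Let $\phi=\frac12\|\cdot\|^2$, and let $M$ be a smooth chart of the sphere with center $c$ and radius $R$ in $\mathbb R^{n+1}$. The point $M(w)=c+Ru$, $\|u\|=1$, is stationary exactly for the measurements $\eta=c+\varrho u$, $\varrho\in\mathbb R$. Differentiating $\|M-c\|^2=R^2$ twice gives $\sum_i(M-c)_i\nabla^2M_i=-G$. Therefore

$$B=G,\qquad E=(\varrho/R-1)\,G,\qquad\check\alpha=|\varrho/R-1|. \tag{5}$$

The point is a global minimizer for all $\varrho>0$, but $\check\alpha\le1$ only for $\varrho\le2R$. Measurements on the sphere of radius $(1+\check\alpha)R$ are projected onto the model with an area compression of $(1+\check\alpha)^n$. Stability limits this compression to $2^n$.

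## 2. COUNTING STABLE FIXED POINTS

### 2.1. Fixed Points and Noise

Let $\mathcal D$ be the set of pairs $(w,\eta)$ for which the subproblem in (2) has exactly one solution. On $\mathcal D$, the Jacobian $J(w)$ has full column rank.

The set $\mathcal D$ is Borel and $d$ is continuous on it. To see this, fix a ball in $\mathbb R^n$. The pairs for which the subproblem objective is smaller at the center than everywhere on the boundary form an open set. For these pairs, by convexity, solutions exist and all of them lie in the ball. A pair belongs to $\mathcal D$ if and only if this happens for arbitrarily small balls.

**Definition 2.1.** A point $w\in W$ is a *regular fixed point* if $S_\eta$ is uniquely defined near $w$, is differentiable at $w$, and satisfies $S_\eta(w)=w$. Its *rate* $\check\alpha=\check\alpha(w,\eta)$ is the spectral radius of the derivative. It is *stable* if $\check\alpha\le1$. The sets of regular and of stable fixed points are denoted by $\mathcal S(\eta)$ and $\mathcal A(\eta)$.

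Including the borderline $\check\alpha=1$ only strengthens our upper bounds. The definition does not require a smooth or symmetric loss. In the smooth case it reduces to the condition of [13].

**Proposition 2.2** (cf. [13, Thm. 2.2]). *Let $\phi$ and $M$ be $C^2$, and let $w$ be a stationary point of (1) with $B\succ0$. Then $w\in\mathcal S(\eta)$, and the derivative of $S_\eta$ at $w$ is $-B^{-1}E$. In particular, $w$ is stable if and only if $B+E\succeq0$ and $B-E\succeq0$.*

*Proof.* The optimality condition of the subproblem is $J(w)^\top\nabla\phi(\eta-M(w)-J(w)d)=0$. At $d=0$, its derivatives with respect to $d$ and $w$ are $-B$ and $-(B+E)$. The implicit function theorem gives a local $C^1$ solution with derivative $-I-B^{-1}E$. It is the only minimizer, because the subproblem is convex and has a positive definite Hessian there. $\square$

Some assumption on the noise is necessary. If $\nu$ takes finitely many values, a model made of tiny flat discs through all possible measurements has arbitrarily small volume, and GN always has a stable fixed point that fits the noise exactly.

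**Definition 2.3.** A Borel function $\rho:\mathbb R^N\to[0,\infty)$ is *$\sigma$-smooth* if

$$\rho(\eta+s)\,\rho(\eta-s)\ \ge\ \rho(\eta)^2\,e^{-\|s\|^2/\sigma^2}\qquad\text{for all }\eta,s\in\mathbb R^N. \tag{6}$$

The noise is *$\sigma$-smooth* if it has a positive, continuous, $\sigma$-smooth density $p$.

Condition (6) holds if $\nabla^2(-\log\rho)\preceq\sigma^{-2}I$. This covers Gaussian noise and, for suitable $\sigma$, independent logistic, Student and pseudo Huber noise. The condition is preserved by translations, nonnegative multiples and weighted geometric means. By the Cauchy-Schwarz inequality it is also preserved by mixtures. Hence arbitrary noise plus an independent Gaussian component of level $\sigma$ is $\sigma$-smooth.

### 2.2. The Counting Inequality

We first bound the density of a single step.

**Lemma 2.4.** *Let $\rho$ be $\sigma$-smooth and $w\in W$. For every Borel set $U\subseteq\mathbb R^n$,*

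$$\int\mathbf 1\{(w,\eta)\in\mathcal D,\ d(w,\eta)\in U\}\,\rho(\eta)\,\mathrm d\eta\ \le\ |U|\,v(w)\int\rho(\eta)\,\mathrm d\eta. \tag{7}$$

*Proof.* We may assume that $J=J(w)$ has full rank, since otherwise the left-hand side vanishes. Write $\eta=z+Jt$ with $z\in\ker J^\top$ and $t\in\mathbb R^n$, and put $\rho_z(t):=\rho(z+Jt)$. By the inequality of arithmetic and geometric means and (6), for every $t$,

$$\int\rho_z(s)\,\mathrm ds=\int\frac{\rho_z(t+s)+\rho_z(t-s)}2\,\mathrm ds\ \ge\ \rho_z(t)\int e^{-\|Js\|^2/(2\sigma^2)}\,\mathrm ds=\frac{\rho_z(t)}{v(w)}.$$

Adding $Jt$ to the measurements translates the solution set of the subproblem by $t$. For fixed $z$, the set of $t$ on which the indicator in (7) equals one is therefore either empty or a translate of $U$. The integral of $\rho_z$ over this set is at most $|U|\,v(w)\int\rho_z$. Integration over $z$ gives (7), because the constant Jacobian of $(z,t)\mapsto\eta$ appears on both sides. $\square$

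The next theorem is the main result. It covers all regular fixed points, each discounted according to its rate.

**Theorem 2.5.** *Let $M$ be $C^1$ and $\phi$ finite and convex. Let $g:W\times\mathbb R^N\to[0,\infty)$ be lower semicontinuous, with $g(w,\cdot)$ $\sigma$-smooth for every $w$. Then*

$$\int_{\mathbb R^N}\sum_{w\in\mathcal S(\eta)}\frac{g(w,\eta)}{(1+\check\alpha(w,\eta))^n}\,\mathrm d\eta\ \le\ \int_Wv(w)\int_{\mathbb R^N}g(w,\eta)\,\mathrm d\eta\,\mathrm dw. \tag{8}$$

*Proof.* For $\tau>0$ define the measurable function

$$X_\tau(\eta):=\frac1{|\mathbb B_\tau|}\int_W\mathbf 1\{(w,\eta)\in\mathcal D,\ \|d(w,\eta)\|\le\tau\}\,g(w,\eta)\,\mathrm dw.$$

By Tonelli's theorem and Lemma 2.4, $\int X_\tau\,\mathrm d\eta$ is at most the right-hand side of (8). By Fatou's lemma, the same holds for $X:=\liminf_{k\to\infty}X_{1/k}$. It remains to show that $X(\eta)$ dominates the sum in (8).

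Fix $\eta$ and finitely many distinct points $w_j\in\mathcal S(\eta)$, with disjoint neighborhoods $U_j$ on which $S_\eta$ is defined. Let $A_j$ be the derivative of $S_\eta$ at $w_j$. For fixed $u\in\mathbb R^n$,

$$d(w_j+\tau u,\eta)=\tau(A_j-I)u+o(\tau).$$

If $\|(A_j-I)u\|<1$, then for all small $\tau$ the point $w_j+\tau u$ lies in $U_j$ and its step has length at most $\tau$. We substitute $w=w_j+\tau u$ in the integral over $U_j$. Fatou's lemma and lower semicontinuity give

$$X(\eta)\ \ge\ \sum_jg(w_j,\eta)\,\frac{|\{u:\|(A_j-I)u\|<1\}|}{|\mathbb B_1|}.$$

The ratio of volumes equals $1/|\det(I-A_j)|$, and is infinite if the determinant vanishes. Every eigenvalue of $I-A_j$ has modulus at most $1+\check\alpha(w_j,\eta)$, so the ratio is at least $(1+\check\alpha(w_j,\eta))^{-n}$. Taking the supremum over finite subsets of $\mathcal S(\eta)$ completes the proof. $\square$

**Corollary 2.6.** *For $\sigma$-smooth noise and every open $U\subseteq W$,*

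$$\mathbb E\,\#(\mathcal A(\eta)\cap U)\ \le\ 2^n\,V(U). \tag{9}$$

*Proof.* Take $g(w,\eta)=\mathbf 1_U(w)\,p(\eta-m_0)$ in Theorem 2.5. $\square$

The bound depends neither on the loss nor on $m_0$. Example 4.2 will show that the factor $2^n$ is optimal.

**Remark 2.7** (Constraints). Let all functions be smooth, and add equality or inequality constraints that SCP linearizes. Consider the KKT points that satisfy the linear independence constraint qualification and strict complementarity, and at which the reduced matrix $\widetilde B$ of [13, Thm. 4.5] is positive definite. For a given active set, they lie on a manifold of some dimension $k$. In a chart of this manifold, $\widetilde B$ and the reduced Hessian of the Lagrangian are the matrices $B$ and $B+E$ of the restricted model, so the rates agree. Since (8) is additive in $g$, a partition of unity extends it to the manifold. The expected number of such points with rate at most one is therefore bounded by the sum of $2^kV$ over these manifolds, where an isolated point counts as one.

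## 3. STATISTICAL ERROR BOUNDS

For an estimate chosen from a countable list fixed in advance, error bounds follow from Markov's inequality for powers of the likelihood ratio. This technique is due to Barron and Cover [2], see also Zhang [22]. Theorem 2.5 allows us to apply it to fixed points, although these depend on the data.

For $\sigma$-smooth noise and $0<\lambda\le1$, let

$$\ell(m):=-\log p(\eta-m),\qquad D_\lambda(\Delta):=-\frac1\lambda\log\int p(\nu)^{1-\lambda}p(\nu-\Delta)^\lambda\,\mathrm d\nu.$$

Here $D_\lambda$ is the Rényi divergence of order $1-\lambda$. It is finite, nonnegative and continuous, by positivity of $p$, Hölder's inequality and the continuity of translations in $L^{1/\lambda}$. For Gaussian noise, $D_\lambda(\Delta)=(1-\lambda)\|\Delta\|^2/(2\sigma^2)$. The loss $\phi$ used by the algorithm need not equal $-\log p$.

**Theorem 3.1** (Oracle inequality). *Let $M$ be $C^1$, $\phi$ finite and convex, and the noise $\sigma$-smooth. Fix $\lambda\in(0,1]$, $\delta\in(0,1)$ and a continuous function $q:W\to[0,\infty)$ with $\int q\le1$. With probability at least $1-\delta$, every $w\in\mathcal S(\eta)$ satisfies*

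$$D_\lambda(\Delta(w))\ \le\ \ell(M(w))-\ell(m_0)+\frac1\lambda\left[\log\frac{v(w)}{q(w)}+n\log(1+\check\alpha)+\log\frac1\delta\right]. \tag{10}$$

*If $0<V(W)<\infty$ and $q=v/V(W)$, the bracket is at most $\log(2^nV(W)/\delta)$ at every stable fixed point.*

*Proof.* Set $g=0$ where $v(w)=0$, and otherwise

$$g(w,\eta):=\frac{q(w)}{v(w)}\,e^{\lambda D_\lambda(\Delta(w))}\,p(\eta-m_0)^{1-\lambda}\,p(\eta-M(w))^\lambda.$$

This function satisfies the assumptions of Theorem 2.5, and $v(w)\int g(w,\eta)\,\mathrm d\eta\le q(w)$. Since $\eta$ has the density $p(\eta-m_0)$, inequality (8) becomes

$$\mathbb E\sum_{w\in\mathcal S(\eta)}\frac{q(w)}{v(w)(1+\check\alpha)^n}\exp\Big(\lambda\big[D_\lambda(\Delta(w))-\ell(M(w))+\ell(m_0)\big]\Big)\ \le\ 1.$$

By Markov's inequality, with probability at least $1-\delta$ every term is at most $1/\delta$. Taking logarithms gives (10). $\square$

The last statement of the theorem is the usual bound for a fixed list of $2^nV(W)$ candidates. In particular, a stable fixed point far from the truth is unlikely to fit the data well.

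The theorem also quantifies the effect of damping. In the smooth case, a fixed point that is stable for the step length $t\in(0,1]$ has the eigenvalues of $B^{-1}E$ in $[-1,2/t-1]$. The term $n\log2$ is then replaced by $n\log(2/t)$.

Choosing $q$ to depend on $m_0$ removes the total volume and the logarithmic dependence on $\sigma$.

**Corollary 3.2.** *In the setting of Theorem 3.1, let the noise be Gaussian, and assume that for some $\Theta\ge1$,*

$$\int_{\{\|\Delta(w)\|\le R\}}\sqrt{\det G(w)}\,\mathrm dw\ \le\ \Theta\,|\mathbb B_R|\qquad\text{for all }R>0. \tag{11}$$

*With probability at least $1-\delta$, every stable fixed point satisfies*

$$\|\Delta(w)\|^2\ \le\ 4\big(\|\eta-M(w)\|^2-\|\nu\|^2\big)+\sigma^2\Big(28\,n+16\log\frac\Theta\delta\Big). \tag{12}$$

*Proof.* Integrating over level sets and using (11), we obtain

$$\int_Wv\,e^{-\|\Delta\|^2/(16\sigma^2)}\,\mathrm dw\ \le\ \frac{\Theta}{(2\pi\sigma^2)^{n/2}}\int_{\mathbb R^n}e^{-\|x\|^2/(16\sigma^2)}\,\mathrm dx=8^{n/2}\Theta.$$

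We may thus take $q=v\,e^{-\|\Delta\|^2/(16\sigma^2)}/(8^{n/2}\Theta)$ and $\lambda=\frac12$ in (10). For $\check\alpha\le1$ this gives

$$\frac{\|\Delta\|^2}{4\sigma^2}\le\frac{\|\eta-M(w)\|^2-\|\nu\|^2}{2\sigma^2}+\frac{\|\Delta\|^2}{8\sigma^2}+5n\log2+2\log\frac\Theta\delta.$$

Rearranging and using $40\log2<28$ yields (12). $\square$

For $\lambda=1$, Theorem 3.1 bounds by $2^nV(W)e^{-t}$ the probability that some stable fixed point exceeds the true log-likelihood by more than $t$. The next result shows that the exponential factor is not an artifact of taking expectations.

**Proposition 3.3.** *Let $n\ge1$ and $t\ge0$. There is a smooth least-squares model, with disconnected $W$, Gaussian noise of level $\sigma=1$ and $m_0\in M(W)$, such that*

$$2^nV(W)\le40\,\big(n+\sqrt{2t+2}\big)\,e^t$$

*and, with probability at least $\frac12$, some fixed point with $\check\alpha<1$ satisfies $\ell(m_0)-\ell(M(w))>t$.*

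*Proof.* Put $y=\sqrt{2t+2}$, $\tau=1/(n+y)$ and $V_0=38\,e^t/(2^n\tau)$. Fix a unit vector $u_0\in\mathbb R^{n+1}$ and let $c=(y-2+\tau)u_0$. For large $k$, let $C_k$ be the open cap of the unit sphere around $u_0$ with area $(2\pi)^{n/2}V_0/k$.

We take $\mathbb R^N=(\mathbb R^{n+1})^k$. The model consists of one copy of $c+C_k$ in each of the $k$ coordinate blocks, and of a flat disc through $m_0=0$ that contributes at most $V_0/19$ to $V(W)$. The stated volume bound follows.

Let $\mathcal E_j$ be the event that the $j$-th block of the noise is $\nu^{(j)}=c+\varrho u$ with $u\in C_k$ and $2-\tau<\varrho<2$. These events are independent. On $\mathcal E_j$ we have, uniformly as $k\to\infty$,

$$y-o(1)\le\|\nu^{(j)}\|\le y+\tau+o(1).$$

By Example 1.1, the $j$-th cap then contains a fixed point with $\check\alpha=\varrho-1<1$, and

$$\ell(m_0)-\ell(M(w))=\tfrac12\big(\|\nu^{(j)}\|^2-(\varrho-1)^2\big)\ \ge\ t+\tfrac12-o(1).$$

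Since $(2-\tau)^n\ge2^{n-1}$ and $\frac12(y+\tau)^2\le t+2$, integration in polar coordinates around $c$ gives

$$k\,\mathbb P(\mathcal E_j)\ \ge\ (1-o(1))\,\frac{V_0\,\tau\,2^{n-1}e^{-t-2}}{\sqrt{2\pi}}=(1-o(1))\,\frac{19}{e^2\sqrt{2\pi}}.$$

This exceeds one for large $k$. Hence at least one of the events occurs with probability at least $1-e^{-1}>\frac12$. $\square$

## 4. ANALYSIS OF THE LEAST-SQUARES CASE

From now on $\phi=\frac12\|\cdot\|^2$, the model is $C^2$, and the noise is Gaussian. Then $\mathcal S(\eta)$ consists of the stationary points in the open set $W_0$ on which $J$ has full rank. For $w\in W_0$, let $P_w$ be the orthogonal projection onto the range of $J(w)$. For $r\in\ker J(w)^\top$, define

$$K(w,r):=-G^{-1/2}\Big(\sum_{i=1}^Nr_i\nabla^2M_i(w)\Big)G^{-1/2}.$$

For the measurements $\eta=M(w)+r$ we have $\check\alpha=\|K(w,r)\|$, and mirroring replaces $K$ by $-K$. For symmetric matrices $K$ we abbreviate

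$$\kappa(K):=\det(I+K)\,\mathbf 1\{\|K\|\le1\}\ \in[0,2^n].$$

The following change of variables is classical and underlies the density formulas of [15, 18]. We include its short proof.

**Lemma 4.1.** *For every Borel function $g\ge0$,*

$$\int\sum_{w\in\mathcal S(\eta)}g(w,\eta)\,\mathrm d\eta=\int_{W_0}\sqrt{\det G}\int_{\ker J^\top}g(w,M(w)+r)\,|\det(I+K(w,r))|\,\mathrm dr\,\mathrm dw. \tag{13}$$

*In particular, let $r_w$ be Gaussian on $\ker J(w)^\top$ with mean $-(I-P_w)\Delta(w)$ and covariance $\sigma^2I$. Then, for every Borel set $U\subseteq W_0$,*

$$\mathbb E\,\#(\mathcal A(\eta)\cap U)=\int_Uv(w)\,e^{-\|P_w\Delta(w)\|^2/(2\sigma^2)}\ \mathbb E\,\kappa(K(w,r_w))\,\mathrm dw. \tag{14}$$

*Proof.* By countable additivity, we may assume that $g$ vanishes for $w$ outside an open set on which $\ker J^\top$ has a $C^1$ orthonormal basis $Z(w)$. Put $\Phi(w,y):=M(w)+Z(w)y$. On this set, the points of $\mathcal S(\eta)$ correspond bijectively to the preimages of $\eta$ under $\Phi$.

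Differentiating $J^\top Zy=0$ gives $J^\top\partial_w(Zy)=E$, with $E$ as in (3) for $r=Zy$. Multiply the Jacobian $\Phi'$ from the left by the orthogonal matrix $[JG^{-1/2},\ Z]^\top$. The result is block triangular, with diagonal blocks $G^{-1/2}(G+E)$ and $I$. Thus $|\det\Phi'|=\sqrt{\det G}\,|\det(I+K)|$.

The area formula [7] states that $\int\sum_{x\in\Phi^{-1}(\eta)}f(x)\,\mathrm d\eta=\int f\,|\det\Phi'|\,\mathrm dx$ for Borel $f\ge0$. This proves (13). For (14), take $g=p(\eta-m_0)\mathbf 1\{\check\alpha\le1\}$ and use $\|\Delta+r\|^2=\|P_w\Delta\|^2+\|r+(I-P_w)\Delta\|^2$. $\square$

**Example 4.2.** In Example 1.1, let $c=0$, $R=1$ and $m_0=(1+\alpha)M(\bar w)$ with $0\le\alpha<1$. The integrand of (14) is continuous. At $\bar w$ it equals $v(\bar w)\,\mathbb E\,\kappa((\alpha+\sigma\xi)I)$, with $\xi$ standard normal. Shrink $U$ to $\bar w$ and then let $\sigma\to0$. The ratio $\mathbb E\,\#(\mathcal A(\eta)\cap U)/V(U)$ tends to $(1+\alpha)^n$. Hence the factor $2^n$ in (9) cannot be reduced.

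### 4.1. The Laplace Approximation as a Code Length

For a prior density $q$, the Laplace approximation of the evidence at $w$, computed with the GN Hessian (cf. [11]), is

$$L(w,\eta):=p(\eta-M(w))\,q(w)\,/\,v(w).$$

Its negative logarithm is used for model selection. Rissanen [17] justified this form of code length asymptotically for regular models, and exact normalizing constants for the maximum likelihood estimator are studied in [20]. A valid code length requires a function whose integral over $\eta$ is at most one. At stable fixed points, the correction needed for this depends only on $n$. It is

$$c_n:=\max_{s\ge0}\ \mathbb E\big[(1+s\xi)^n\,\mathbf 1\{|s\xi|\le1\}\big],\qquad\xi\sim\mathcal N(0,1). \tag{15}$$

The expectation is continuous in $s$, equals one at $s=0$, and vanishes as $s\to\infty$. So a maximizer $s_n$ exists.

**Lemma 4.3.** *Every centered Gaussian symmetric $n\times n$ matrix $K$ satisfies $\mathbb E\,\kappa(K)\le c_n$, with equality for $K=s_n\xi I$. Moreover, $c_1=1$, $c_n\le2^{n-1}$, and*

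$$c_n\sim\frac{2^{n+1}}{n\sqrt{2\pi e}}\qquad(n\to\infty).$$

*Proof.* The variable $x=\operatorname{tr}K/n$ is centered Gaussian. If $\|K\|\le1$, then $|x|\le1$ and $I+K\succeq0$, so $\det(I+K)\le(1+x)^n$ by the inequality of arithmetic and geometric means. This step is familiar from isoperimetric arguments on normal bundles, e.g., [5]. It proves the first statement.

Averaging $x$ with its mirror image $-x$ replaces $(1+x)^n$ by $\frac12((1+x)^n+(1-x)^n)$, which is at most $2^{n-1}$ on $[-1,1]$. Hence $1\le c_n\le2^{n-1}$.

For $s=1$, the density of $s\xi$ is at least $1/\sqrt{2\pi e}$ on $[-1,1]$. For every $s>0$, its value at $x>0$ is at most $1/(x\sqrt{2\pi e})$. Splitting the expectation in (15) at any $a\in(0,1)$ gives

$$\frac{2^{n+1}}{(n+1)\sqrt{2\pi e}}\ \le\ c_n\ \le\ (1+a)^n+\frac{2^{n+1}}{a\,(n+1)\sqrt{2\pi e}}.$$

Let $n\to\infty$ and then $a\to1$. $\square$

**Theorem 4.4.** *For every $C^2$ least-squares model with Gaussian noise and every probability density $q$ on $W$,*

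$$\int\sum_{w\in\mathcal A(\eta)}L(w,\eta)\,\mathrm d\eta\ \le\ c_n. \tag{16}$$

*Equality holds if $M$ is a chart of an $n$-sphere of radius $\sigma/s_n$, understood as an affine space if $s_n=0$.*

*Proof.* By (13), the left-hand side equals $\int_{W_0}q(w)\,\mathbb E\,\kappa(K(w,r))\,\mathrm dw$, where $r$ is centered Gaussian on $\ker J(w)^\top$ with covariance $\sigma^2I$. Since $K$ is linear in $r$, Lemma 4.3 applies. For a sphere of radius $R$, (5) gives $K=(\sigma/R)\,\xi I$, and for an affine model $K=0$. $\square$

### 4.2. Graphs of Small Slope

The bounds of Section 3 contain the quality of the fit. For models that are close to linear in the $C^1$ sense, this term can be dropped. We consider

$$W=\mathbb R^n,\qquad M(w)=(w,h(w)),\qquad\sup_w\|h'(w)\|\le\varepsilon,\qquad m_0=M(w_0), \tag{17}$$

where $h:\mathbb R^n\to\mathbb R^{N-n}$ is $C^2$ and its second derivatives may be arbitrarily large.

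**Theorem 4.5.** *Consider least-squares with Gaussian noise for a model (17) with $\varepsilon<1$. Put $\beta:=(1-\varepsilon^2)/\sqrt{1+\varepsilon^2}$.*

*(a) For all $\alpha,t\ge0$,*

$$\mathbb E\,\#\{w\in\mathcal S(\eta):\ \check\alpha\le\alpha,\ \|w-w_0\|\ge t\sigma\}\ \le\ \Big((1+\alpha)\frac{1+\varepsilon^2}{1-\varepsilon^2}\Big)^n\,\mathbb P(\chi_n\ge\beta t). \tag{18}$$

*(b) If $\varepsilon\le\frac12$, then with probability at least $1-\delta$ every stable fixed point satisfies*

$$\|w-w_0\|^2\le\sigma^2\big(14\,n+9\log(1/\delta)\big). \tag{19}$$

*(c) The supremum of $\mathbb E\,\#\mathcal A(\eta)$ over all $N$ and all models (17) tends to $c_n$ as $\varepsilon\downarrow0$.*

*Proof.* Write $x=w-w_0$. From $\Delta=(x,h(w)-h(w_0))$ and $Jx=(x,h'(w)x)$ we get $\Delta^\top Jx\ge(1-\varepsilon^2)\|x\|^2$ and $\|Jx\|\le\sqrt{1+\varepsilon^2}\,\|x\|$. Consequently,

$$\|P_w\Delta\|\ge\beta\|x\|,\qquad\|(I-P_w)\Delta\|\le\|\Delta-Jx\|\le2\varepsilon\|x\|,\qquad\det G\le(1+\varepsilon^2)^n. \tag{20}$$

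(a) By (13), formula (14) holds for the points with $\check\alpha\le\alpha$ if $\kappa(K)$ is replaced by $|\det(I+K)|\,\mathbf 1\{\|K\|\le\alpha\}$. This quantity is at most $(1+\alpha)^n$. By (20), the expectation in (18) is therefore at most

$$(1+\alpha)^n\Big(\frac{1+\varepsilon^2}{2\pi\sigma^2}\Big)^{n/2}\int_{\|x\|\ge t\sigma}e^{-\beta^2\|x\|^2/(2\sigma^2)}\,\mathrm dx,$$

which is the right-hand side of (18).

(b) Apply (a) with $\alpha=1$ and $\varepsilon=\frac12$, so that $\beta^2=9/20$. The Chernoff bound $\mathbb P(\chi_n^2\ge u)\le2^{n/2}e^{-u/4}$ bounds (18) by $(10\sqrt2/3)^ne^{-9t^2/80}$. This is at most $\delta$ for $t^2=14n+9\log(1/\delta)$.

(c) By (20), the total variation distance between the law of $r_w$ and its centered version is at most $2\varepsilon\|x\|/\sigma$. As $0\le\kappa\le2^n$, Lemma 4.3 gives

$$\mathbb E\,\kappa(K(w,r_w))\le c_n+2^{n+1}\varepsilon\|x\|/\sigma.$$

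Inserting this into (14), we obtain

$$\mathbb E\,\#\mathcal A(\eta)\le\Big(\frac{1+\varepsilon^2}{1-\varepsilon^2}\Big)^n\Big(c_n+\frac{2^{n+1}\varepsilon\sqrt n}\beta\Big),$$

and the right-hand side tends to $c_n$.

For the lower bound, let $N=n+1$ and $a\in(0,1)$. Choose a smooth $\mathbb Z^n$-periodic function $H$ with $H(u)=s_n\|u\|^2/(2\sigma)$ near the cube $[-a/2,a/2]^n$. Let $C$ be the union of the integer translates of this cube. The function $h(w)=\tau^2H(w/\tau)$ has slope $O(\tau)$, so it satisfies (17) for small $\tau$.

For $w\in\tau C$ we have $\nabla^2h=(s_n/\sigma)I$. Hence $K(w,r_w)=-(s_ny/\sigma)(I+O(\tau^2))$, where $y$ is normal with mean $O(\tau\|x\|)$ and variance $\sigma^2$. As $\tau\to0$, the integrand of (14) therefore approaches $c_n(2\pi\sigma^2)^{-n/2}e^{-\|x\|^2/(2\sigma^2)}$, uniformly for $w\in\tau C$ in any bounded set. The set $\tau C$ occupies the fraction $a^n$ of each period cell. Thus $\liminf_{\tau\to0}\mathbb E\,\#\mathcal A(\eta)\ge a^nc_n$, and we let $a\to1$. $\square$

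For $\varepsilon=\alpha=0$, inequality (18) is the exact error law of the linear model. For one parameter, part (c) says that a perturbation of small slope leaves on average at most $1+o(1)$ stable fixed points, however rapidly it oscillates.

No bound like (19) holds for $\varepsilon>1$. Take $n=1$, $N=2$, $w_0=0$ and $h(w)=R\,H(w/R)$, where $H(0)=0$, $|H'|\le\varepsilon$ and $H(u)=2-u$ near $u=1$. With probability tending to one as $R\to\infty$, the point $R+(\nu_1-\nu_2)/2$ is a fixed point with rate zero.

## 5. DESIRABLE DIVERGENCE FROM LOCAL AND GLOBAL MINIMA

We finally show that the error bounds are due to stability, and cannot be deduced from optimality. Both examples are least-squares problems with Gaussian noise and $M(w)=(w,h(w))$, $h(0)=0$, $m_0=0$. We split the noise as $\nu=(\nu',\nu'')\in\mathbb R^n\times\mathbb R^{N-n}$. For $h=0$, the least-squares estimate would be $\nu'$, with error about $\sigma\sqrt n$.

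**Proposition 5.1** (Local minimizers). *Fix $n\ge1$ and $\varepsilon\in(0,\frac12]$. For each $N>n$ there is a smooth model (17) such that, with probability tending to one as $N\to\infty$, the point $\nu'$ is a fixed point with rate zero, and there is a local minimizer $w$ with positive definite Hessian and*

$$\|w-w_0\|\ \ge\ b:=\tfrac18\,\varepsilon\sigma\sqrt{N-n}.$$

*Proof.* Choose a finite set $\mathcal U$ of unit vectors with $\max_{u\in\mathcal U}u^\top y\ge\frac12\|y\|$ for all $y\in\mathbb R^{N-n}$. For each $u\in\mathcal U$, take a smooth scalar bump function whose slope lies in $[-\varepsilon,\varepsilon]$ and attains $\varepsilon$. Choose their supports to be disjoint and contained in $(b,3b/2)$. Let $H$ be the sum of these functions, each multiplied by its vector $u$, and set $h(w)=H(w_1)$. Then $\|H'\|\le\varepsilon$ and $\|H\|\le\varepsilon b/2$.

With probability tending to one, $|\nu_1|<b$ and $\|\nu''\|\ge\frac34\sigma\sqrt{N-n}=6b/\varepsilon$. On this event $h$ vanishes near $\nu'$, so $\nu'$ is a fixed point with rate zero. The objective is $\psi(w_1)+\frac12\sum_{i=2}^n(w_i-\nu_i)^2$, where

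$$\psi'(x)=x-\nu_1-H'(x)^\top(\nu''-H(x)).$$

At some $x_0\in(b,3b/2)$ we have $H'(x_0)^\top\nu''\ge\frac\varepsilon2\|\nu''\|\ge3b$. Therefore

$$\psi'(x_0)\le\tfrac32b+b-3b+\tfrac12\varepsilon^2b<0,\qquad\psi'(3b/2)=\tfrac32b-\nu_1>0.$$

So $\psi$ has a local minimizer in $(x_0,3b/2)$, which gives a local minimizer of (1) with $w_1>b$. Applying (13) to the indicator of a singular Hessian shows that almost surely all stationary points are nondegenerate. $\square$

This minimizer attracts Newton's method, and also GN with a sufficiently short step length. By Theorem 4.5(b), it is unstable for full-step GN with probability tending to one.

**Proposition 5.2** (Global minimizers). *Let $N>n\ge2$ and $\delta\in(0,1)$. There is a smooth, compactly supported $h$ such that (11) holds with $\Theta=2$ and, with probability at least $1-\delta$:*

*(a) $\mathcal A(\eta)=\{\nu'\}$, and this fixed point has rate zero and prediction error $\|\nu'\|$;*

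*(b) every global minimizer $\hat w$ has prediction error $\|\Delta(\hat w)\|\ge\|\nu\|-\|\nu'\|-4\sigma$.*

*Proof.* Choose $R_0$ with $\mathbb P(\|\nu''\|>R_0)\le\delta/3$. Let $\gamma:\mathbb R\to\mathbb R^{N-n}$ be a smooth curve, with compact support in $(0,1)$, that passes within distance $\sigma$ of every point of norm at most $R_0$. Fix $c\in\mathbb R^n$ with $\|c\|=2\sigma$. For $0<\tau\le\sigma$, let $U$ be the open ball of radius $\tau$ around $c$, and put

$$h(w):=\gamma(\|w-c\|/\tau).$$

The Jacobian of $h$ has rank at most one. Hence $\sqrt{\det G}\le1+\max\|\gamma'\|/\tau$, and the area of $M(U)$ is $O(\tau^{n-1})$. Since $n\ge2$, we can choose $\tau$ so small that this area is at most $|\mathbb B_\sigma|$, that $2^nV(U)\le\delta/3$, and that $\mathbb P(\nu'\in U)\le\delta/3$. The model is flat outside $U$, and $M(U)$ has distance at least $\sigma$ from $m_0$. So (11) holds with $\Theta=2$.

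By Corollary 2.6, with probability at least $1-\delta$ we have $\mathcal A(\eta)\cap U=\emptyset$, $\nu'\notin U$ and $\|\nu''\|\le R_0$. The function $h$ vanishes near every point outside $U$. The only stationary point there is $\nu'$, which proves (a).

On the same event, some $w\in U$ has $\|h(w)-\nu''\|\le\sigma$ and $\|w\|\le3\sigma$. A global minimizer $\hat w$ exists by coercivity, and comparison with $w$ gives $\|\nu-M(\hat w)\|\le\|\nu'\|+4\sigma$. The triangle inequality yields (b). $\square$

For $N\gg n$, the global minimizer in this example reproduces almost all of the noise and has error about $\sigma\sqrt N$. Its residual is no larger than $\|\nu\|$, so it violates (12). Full-step GN diverges from it, and its only stable fixed point has the error of the linear model.

## 6. CONCLUSIONS

Desirable divergence has a quantitative statistical meaning. For $C^1$ models, finite convex losses and $\sigma$-smooth noise, the stable fixed points of SCP obey the error bounds of a list of $2^nV$ candidates chosen before the measurements are taken. More generally, the rate $\check\alpha$ costs at most $n\log(1+\check\alpha)$ in the complexity term. For $C^2$ least-squares models with Gaussian noise, we found the optimal constant $c_n$ for the Laplace approximation, and a parameter error bound for graphs of small slope. The examples of Section 5, which were constructed for this purpose, show that local or global optimality does not provide the same protection.

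Two questions remain open. One is to find first-order conditions, together with a suitable model of the perturbation, under which a stable fixed point exists with high probability. The other is whether $n$ can be replaced by an effective dimension in regularized problems with more parameters than measurements.
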